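# The Limits of Rate Transfer: A Cubic Stepsize Law for the Stability of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much stability stochastic gradient descent (SGD) can inherit from its associated stochastic differential equation (SDE) when the noise is isotropic. For stepsizes $\alpha_n\asymp n^{-\vartheta}$ with $0<\vartheta\le 1/3$, and any bounded i.i.d. noise with nonzero skewness, we construct a smooth coercive objective on which all moments of the SDE stay bounded while SGD escapes to infinity. The objective grows along the iterates like $\sum_{k<n}\alpha_k^3$. We also prove a matching upper bound in every dimension, for every objective with Lipschitz gradient. It replaces the term $\sum_{k<n}\alpha_k^2$ given by the descent lemma and by Walton's rate-transfer theorem. For skewed isotropic noise and stepsizes decreasing to zero, cube summability is therefore necessary and sufficient for stability on all such coercive objectives.

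**Keywords:** Stochastic Gradient Descent, Stochastic Differential Equations, Stability, Lower Bounds

## 1 Introduction

The SDE associated with a stochastic gradient method retains the mean and covariance of each update and discards the rest. The discarded terms are small over any fixed time. We ask how much they can accumulate over the whole run.

Consider the recursion
$$X_{n+1}=X_n+\alpha_n\{-\nabla f(X_n)+\varepsilon_{n+1}\}.\tag{1}$$
Here $f\ge0$ has Lipschitz gradient, the stepsizes are nonincreasing, and the noise has conditional mean zero and conditional covariance $2I$. Put $t_n=\sum_{k<n}\alpha_k$, and let $\alpha(t)=\alpha_n$ on $[t_n,t_{n+1})$. The associated SDE is
$$dZ_t=-\nabla f(Z_t)\,dt+\sqrt{2\alpha(t)}\,dB_t,\qquad Z_0=X_0.\tag{2}$$

Walton (2026, Theorem 2) shows that a generator inequality $\mathcal L_tV\le-\lambda(t)V+g(t)$ for the SDE yields a bound for the iterates, with an extra forcing term $C\alpha(t)$. For $V=f$ and $\lambda=0$, this recovers the classical estimate
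$$\text{Known bound:}\qquad \mathbb Ef(X_n)\le f(X_0)+C\int_0^{t_n}\alpha(s)\,ds .$$
The theorem assumes that the iterates have bounded moments. Proposition 3 of the same paper obtains these from a Foster–Lyapunov function for the SDE with controlled derivatives.

This leaves two questions. Could stability of the SDE itself replace that Foster–Lyapunov function? And how small can the forcing be made? The second question is natural because (2) is reversible at each fixed stepsize, a property which the estimate above does not use.

The answer to the first question is no. For power-law stepsizes that are not cube summable, Theorem 3 gives a one-dimensional objective, satisfying Walton's smoothness and noise assumptions, for which
$$\text{Lower bound:}\qquad \sup_t\mathbb E|Z_t|^p<\infty\ \text{ for all }p,\qquad \mathbb Ef(X_n)\ge c\int_0^{t_n}\alpha(s)^2\,ds-C\longrightarrow\infty .$$
The noise can be as simple as $\varepsilon=2$ with probability $1/3$ and $\varepsilon=-1$ otherwise.

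This example is the worst possible. In every dimension, Theorem 4 gives
$$\text{Upper bound:}\qquad \mathbb Ef(X_n)\le f(X_0)+C\alpha_0^{1/4}+C\int_0^{t_n}\alpha(s)^2\,ds$$
whenever $\alpha_0$ is at most the reciprocal of the Lipschitz constant of $\nabla f$. Thus the exact worst-case forcing for the objective is $\alpha(s)^2$. In terms of stability, the Robbins–Monro condition $\sum\alpha_n^2<\infty$ can be weakened to $\sum\alpha_n^3<\infty$. Theorem 2 shows that it cannot be weakened to admit any further monotone schedule tending to zero.

### 1.1 Related work

For a general objective that is bounded below and has Lipschitz gradient, Bertsekas and Tsitsiklis (2000) prove convergence of $f(X_n)$ under square summability. Results for larger stepsizes assume more. Benaïm (1999) assumes bounded iterates and a Sard condition on the critical values. Mertikopoulos et al. (2020) prove boundedness when some set $\{\|\nabla f\|\le c\}$ is bounded, and Jin et al. (2025) require $f$ to be bounded on such a set. Nguyen et al. (2026) assume a negative drift or a nonexpansive operator. In these works, conditions of the form $\sum\alpha_n^p<\infty$ compensate for limited noise moments. Our exponent three has a different origin, since it persists for bounded noise. Theorem 4 needs no geometric hypothesis, and Theorem 2 shows that some additional hypothesis is needed once $\sum\alpha_n^3=\infty$.

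Weak diffusion approximations of SGD hold on finite horizons (Li, Tai and E, 2019), and uniformly in time under strong convexity (Feng et al., 2020; Li and Wang, 2022). Walton (2026) compares rate transfer with the theorem of Dai (1995), in which stability of a fluid model implies stability of a queueing network. Theorem 3 shows that the direct analogue, with bounded moments of the SDE as the hypothesis, is false.

Several ideas in our proofs come from elsewhere. That asymmetric white noise produces a current in a periodic potential is known in physics (Łuczka, Bartussek and Hänggi, 1995). Transport driven by two temperatures, which underlies Proposition 7, goes back to Feynman's ratchet. Reimann (2002) surveys both effects. Our construction tunes such ratchets to a decreasing stepsize and joins infinitely many of them into one objective. The upper bound combines a resolvent perturbation argument in the style of Stroock and Varadhan (1979) with the use of reversibility familiar from Carne (1985) and Varopoulos (1985). For stability of annealed diffusions such as (2), see Holley, Kusuoka and Stroock (1989) and Fournier and Tardif (2021).

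## 2 The framework

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Conditional expectation given $\mathcal F_k$ is $\mathbb E_k$. Positive constants $c,C$ may differ between occurrences. A function $f$ is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$.

### 2.2 Stochastic gradient descent and its SDE

In (1), $X_0\in\mathbb R^d$ is deterministic and $\varepsilon_n$ is $\mathcal F_n$-measurable. The stepsizes are always deterministic, positive and nonincreasing. Note that $\int_0^{t_n}\alpha(s)^2ds=\sum_{k<n}\alpha_k^3$. We write $P_{s,t}$ for the transition operators of (2).

The *largest rise* of the objective between iterations $m$ and $n$ is
$$\mathcal R_{m,n}=\max_{m\le k\le l\le n}\{f(X_l)-f(X_k)\}.$$
It satisfies $\mathcal R_{m,n}\le\mathcal R_{m,k}+\mathcal R_{k,n}$ for $m\le k\le n$. If $\nabla f$ is $L$-Lipschitz and $\alpha_kL\le1$, Taylor's inequality gives
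$$f(X_{k+1})-f(X_k)\le\tfrac12\alpha_k\{\|\varepsilon_{k+1}\|^2-\|\nabla f(X_k)\|^2\}\le\tfrac12\alpha_k\|\varepsilon_{k+1}\|^2.\tag{3}$$

### 2.3 The ratchet mechanism

We first explain the exponent informally. Complete proofs are in the appendices.

*One stepsize.* For stepsize $h$, consider
$$f(x)=h\sin(x/\sqrt h)+\eta hx.$$
Its curvature is bounded uniformly in $h$. The SDE drifts down the tilt. For SGD, a positive third moment interacts with the ripples and produces a displacement of order $h^2$ per step to the right. The tilt cancels only $O(\eta h^2)$ of this. For small $\eta$, SGD therefore moves uphill and gains height of order $h^3$ per step.

*Decreasing stepsizes.* Ripples of height $h$ become traps once the stepsize is much smaller than $h$. We therefore place successively finer ratchets along the line. Short downhill ramps between them prevent a return to the coarser ones.

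*Why nothing climbs faster.* On the spatial scale $\sqrt h$, SGD perturbs a self-adjoint generator by terms of size $\sqrt h$. These terms vanish on constants, so the Dirichlet form absorbs them at a cost of order $h$ per unit time. This permits $f/h$ to grow at rate $h$, which is again a rise of $h^3$ per step.

## 3 Sharp bounds under primitive assumptions

### 3.1 Primitive assumptions

**Assumption 1.** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, with $L\ge1$. There are finite constants $\nu_p$ such that, for all $n$ and all $p\ge2$,
$$\mathbb E_n\varepsilon_{n+1}=0,\qquad \mathbb E_n\varepsilon_{n+1}\varepsilon_{n+1}^\top=2I,\qquad \mathbb E_n\|\varepsilon_{n+1}\|^p\le\nu_p .$$

Any positive multiple of $I$ reduces to $2I$ by rescaling $x$ and $f$. The conditional law of the noise may be discrete and may depend on the past.

We call the noise *skewed* if it is i.i.d. and bounded, has mean zero and covariance $2I$, and satisfies $\mathbb E(e^\top\varepsilon_1)^3\ne0$ for some unit vector $e$.

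### 3.2 Main lower bounds

**Theorem 2 (Escape Theorem).** *Let $d=1$ and let the noise be skewed. Suppose that $\alpha_n\to0$ and $\sum_n\alpha_n^3=\infty$. For every $\zeta\in(0,1)$ there are a nonnegative coercive $f\in C^\infty(\mathbb R)$, with $f'$ and $f''$ bounded, and a starting point such that, with probability at least $1-\zeta$,*
$$f(X_n)\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{f(X_n)}{\sum_{k<n}\alpha_k^3}>0 .$$

For power-law stepsizes, the construction also has a stable SDE, and it can be given any finite number of bounded derivatives.

**Theorem 3 (A stable SDE with unstable SGD).** *Let $d=1$ and let the noise be skewed. Fix an integer $r\ge2$, put $q=5-4/r$, and let $\alpha_n=a(n+n_0)^{-\vartheta}$ with $a,n_0>0$ and $0<\vartheta\le1/q$. For every $\zeta\in(0,1)$ there are a nonnegative coercive $f\in C^\infty(\mathbb R)$, a starting point and $c>0$ such that:*

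(a) *$f',\dots,f^{(r)}$ are bounded, and $|f'''(x)|\le C(1+|x|)^{1/2}$;*

(b) *$\sup_{t\ge0}\mathbb E|Z_t|^p<\infty$ for every $p>0$;*

(c) *with probability at least $1-\zeta$, $f(X_n)\ge c\sum_{k<n}\alpha_k^q$ for all large $n$.*

*In particular, $\mathbb E|X_n|^p\to\infty$ for every $p>0$.*

The case $r=2$ gives $q=3$. By (a), Assumption 1 of Walton (2026) holds for $V=f$, with growth exponents $v=0$ and $\kappa=1/2$. For $r\ge3$ it holds with $\kappa=0$. Hence the moment hypothesis of the rate-transfer theorem does not follow from that assumption together with moment bounds for the SDE. The proofs are in Appendices A and B.

### 3.3 The matching upper bound

**Theorem 4 (Cubic Forcing Theorem).** *Under Assumption 1, let $p\ge1$, $m\le n$ and $\alpha_m\le1/L$. Then*
$$\|\mathcal R_{m,n}\|_p\le C\Big\{\alpha_m^{1/4}+\sum_{k=m}^{n-1}\alpha_k^3\Big\}.\tag{4}$$
*For a constant stepsize $h\le1/L$, the right side can be replaced by $C\{h^{3/4}+(n-m)h^3\}$. The constant depends only on $p$, $d$, $L$ and the noise moment bounds.*

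The proof is in Appendix C. Together, the two bounds characterize stability.

**Corollary 5 (Cube summability).**

(a) *Under Assumption 1, if $f$ is bounded below and $\sum_n\alpha_n^3<\infty$, then $f(X_n)$ converges almost surely to a finite limit.*

(b) *Fix any dimension, any skewed noise, and stepsizes with $\alpha_n\to0$. The iterates are almost surely bounded for every starting point and every coercive objective with Lipschitz gradient if and only if $\sum_n\alpha_n^3<\infty$.*

*Proof.* The variables $\sup_n\mathcal R_{m,n}$ are nonincreasing in $m$. When the cubes are summable, (4) shows that their means tend to zero, so they tend to zero almost surely. Thus $f(X_n)$ is bounded above, and its upper and lower limits agree. This proves (a) and the sufficiency in (b).

For necessity, rotate so that the first coordinate of the noise is skewed. Then use the objective $f(x_1)+\frac12\sum_{i\ge2}x_i^2$, with $f$ from Theorem 2. ∎

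## 4 Applying the bounds and testing their assumptions

### 4.1 Power-law stepsizes

Let $\alpha_n=a(n+n_0)^{-\vartheta}$ and $f\ge0$. Theorem 4 gives
$$\mathbb Ef(X_n)=\begin{cases}O(n^{1-3\vartheta}),&0<\vartheta<1/3,\\ O(\log n),&\vartheta=1/3,\\ O(1),&\vartheta>1/3.\end{cases}$$
By Theorem 3 and Fatou's lemma, each of the first two rates is attained by a fixed objective whose SDE is stable. For $\vartheta<1/2$, the known bound in the introduction gives only $O(n^{1-2\vartheta})$.

### 4.2 Matching more moments

The uniform estimate of Theorem 4 cannot be improved by requiring the noise to match more Gaussian moments. In the following example the noise law depends on the stepsize.

**Proposition 6.** *For each integer $J\ge2$ there is $c_J>0$ with the following property. For each constant stepsize $h\le1$ there are an objective with $|f''|\le4\pi$ and i.i.d. noise, bounded uniformly in $h$ and with the first $J$ moments of $N(0,2)$, such that, from $X_0=0$,*
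$$\mathbb Ef(X_n)-f(X_0)=c_J^2nh^3.$$

*Proof.* Gauss–Hermite quadrature gives $J+1$ nodes with positive weights that reproduce the moments of orders $0,\dots,J$. The weights solve a Vandermonde system. They therefore remain positive when each node is moved by at most some $c_J>0$.

Put $g=c_Jh$, move the nodes into $c_J\mathbb Z-g$, and use the resulting law for the noise. Let
$$f(x)=gx-(g^2/\pi)\sin(2\pi x/g).$$
On $g\mathbb Z$ we have $f'=-g$ and $f(x)=gx$. Hence the iterates stay in $g\mathbb Z$, and $\mathbb Ef(X_n)=g\,\mathbb EX_n=g^2nh$. ∎

### 4.3 Anisotropic noise

Among constant covariances, the cubic bound holds only for multiples of the identity.

**Proposition 7.** *Let the noise have conditional mean zero, bounded conditional third absolute moments, and constant conditional covariance $2D$, where $D$ is not a multiple of $I$. There are $c,C>0$ such that, for every small constant stepsize $h$, some objective with $1$-Lipschitz gradient satisfies*
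$$\mathbb Ef(X_n)-f(X_0)\ge cnh^2-Ch\qquad\text{for all }n.$$

*Proof.* *Coordinates.* Choose an orthonormal basis in which $D_{12}>0$ and $k^\top Dk>0$ for every nonzero $k\in\mathbb Ze_1+\mathbb Ze_2$. This is possible because the first condition holds on a nonempty open set of bases and the second holds for almost every basis. The operator $\mathcal D=D:\nabla^2$ is then invertible on mean-zero trigonometric polynomials in $(y_1,y_2)$. Put
$$k_1=e_1,\quad k_2=e_2,\quad k_3=-e_1-e_2,\qquad\theta_j=k_j^\top y,\quad Q_j=k_j^\top Dk_j,\quad G=\sum_{j=1}^3\sin\theta_j .$$

*Generator estimate.* Let $w_0=y_1$. For $i=0,1,2$, solve $\mathcal Dw_{i+1}=\nabla G\cdot\nabla w_i-m_i$, where $m_i$ is the mean of $\nabla G\cdot\nabla w_i$ over a period. Then $m_0=0$ and $w_1=-Q_1^{-1}\cos\theta_1+Q_3^{-1}\cos\theta_3$. Also $m_1=0$, since $\nabla G\cdot\nabla w_1$ is odd.

The mean of $\sin\theta_l\cos\theta_i\sin\theta_j$ is $-1/4$ for distinct indices and zero otherwise. Denoting means by a bar and integrating by parts,
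$$m_2=-\sum_l\frac{\|k_l\|^2}{Q_l}\,\overline{\sin\theta_l\,\nabla G\cdot\nabla w_1}=\frac{Q_1+Q_2-Q_3}{4Q_1Q_2Q_3}=-\frac{D_{12}}{2Q_1Q_2Q_3}<0 .$$
For $w=\sum_{i=0}^3\beta^iw_i$ we have $(\mathcal D-\beta\nabla G\cdot\nabla)w=-m_2\beta^3+O(\beta^4)$. Choose first $\beta>0$ and then $\eta>0$ small, and set $F=\beta G+\eta y_1$. Then $\nabla F$ is $1$-Lipschitz, $F-\eta w$ is bounded, and $(\mathcal D-\nabla F\cdot\nabla)w\ge2c'$ for some $c'>0$.

*The iterates.* Take $f(x)=hF(x/\sqrt h)$ and $Y_n=X_n/\sqrt h$. Then $Y_{n+1}=Y_n-h\nabla F(Y_n)+\sqrt h\,\varepsilon_{n+1}$. The derivatives of $w$ and $F$ are bounded, so Taylor's formula gives
$$\mathbb E_nw(Y_{n+1})-w(Y_n)\ge2c'h-Ch^{3/2}\ge c'h.$$
Summing over $n$ and using $f(X_n)=h\eta w(Y_n)+O(h)$ proves the claim. ∎

## 5 Conclusion and extensions

With isotropic noise, the worst-case forcing for the objective has order $\alpha(s)^2$. It is attained through the third moment of the noise, which the associated SDE does not record. When this forcing is not integrable, SGD can diverge although the SDE is stable.

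The upper bound concerns gradient systems and the observable $V=f$. We do not claim it for general Lyapunov functions. We have also not shown that the exponent $5-4/r$ is optimal for $r>2$, nor determined how the constant in (4) depends on the dimension.

## References

D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

M. Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

D. P. Bertsekas and J. N. Tsitsiklis (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10.

T. K. Carne (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* 109.

J. G. Dai (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5.

Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu (2020). Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *Commun. Math. Sci.* 18.

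N. Fournier and C. Tardif (2021). On the simulated annealing in $\mathbb R^d$. *J. Funct. Anal.* 281.

R. Holley, S. Kusuoka and D. Stroock (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83.

R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu and B. Zhang (2025). Stochastic gradient descent in non-convex problems: asymptotic convergence with relaxed step-size via stopping time methods. arXiv:2504.12601.

L. Li and Y. Wang (2022). On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.

Q. Li, C. Tai and W. E (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. *J. Mach. Learn. Res.* 20.

J. Łuczka, R. Bartussek and P. Hänggi (1995). White-noise-induced transport in periodic structures. *Europhys. Lett.* 31.

P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher (2020). On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.

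H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

P. Reimann (2002). Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361.

D. W. Stroock and S. R. S. Varadhan (1979). *Multidimensional Diffusion Processes.* Springer.

N. Th. Varopoulos (1985). Long range estimates for Markov chains. *Bull. Sci. Math.* 109.

N. Walton (2026). A rate transfer method: convergence rates in stochastic gradient descent via stochastic calculus. arXiv:2610.18739.

## Appendix A. Construction for the lower bounds

We prove Theorems 2 and 3 together, taking $r=2$ and $q=3$ for Theorem 2. In both cases $\sum_n\alpha_n^q=\infty$. Let $|\varepsilon_n|\le B$. After reflecting the line if necessary, $\mu_3:=\mathbb E\varepsilon_1^3>0$. Set $\eta=\mu_3/24$.

### A.1 A single ratchet

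For $h\in(0,1)$, define
$$\ell=h^{1/r},\qquad\delta=h/\ell,\qquad\Lambda=\ell/\delta,\qquad\varphi_h(x)=\delta\{\cos(x/\ell)+\eta\delta\}.$$
Note that $\delta\le\sqrt h\le\ell$ and $h\delta^4=h^q$.

**Lemma 8 (Uphill transport).** *There is $c_0>0$ such that the following holds for all small $h$. Let $a_0\ge\dots\ge a_{N-1}$ lie in $[h/2,h]$, and let*
$$\widetilde X_{k+1}=\widetilde X_k+a_k\{-\varphi_h(\widetilde X_k)+\varepsilon_{k+1}\}.$$
*For every $R\ge1$, with probability at least $1-e^{-c_0R}$,*
$$\widetilde X_k\ge\widetilde X_0+2c_0h\delta^2k-R\Lambda\qquad\text{for all }k\le N.$$

*Proof.* We construct a periodic corrector with positive drift, and then apply a martingale inequality.

*The corrector.* Put $Y_k=\widetilde X_k/\ell$ and $\tau_k=a_k/h\in[1/2,1]$. A step from $y$ with parameter $\tau$ has increment $\Delta=\tau\delta\varepsilon-\tau\delta^2(\cos y+\eta\delta)$. If $v$ has four bounded derivatives, Taylor's formula gives
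$$\mathbb Ev(y+\Delta)-v(y)=\tau\delta^2\{\tau v''-v'\cos y\}+\tau\delta^3\Big\{\frac{\mu_3}6\tau^2v'''-\eta v'\Big\}+O(\delta^4).\tag{5}$$
Choose $v(0)=0$ and
$$v'(y)=e^{\sin y/\tau}\{1+\delta\psi(y)\},\qquad\psi(y)=-\frac{\mu_3}6\Big(\frac{\sin2y}{4\tau}+\cos y\Big).$$
Direct differentiation gives
$$\tau v''-v'\cos y=-\delta\frac{\mu_3}6e^{\sin y/\tau}\big(\cos^2y-\tfrac12-\tau\sin y\big),$$
$$\tau^2v'''=e^{\sin y/\tau}(\cos^2y-\tau\sin y)+O(\delta).$$
Hence (5) equals $\tau\delta^3e^{\sin y/\tau}(\mu_3/12-\eta)+O(\delta^4)$. For small $h$ this is at least $c\delta^3$, uniformly in $y$ and $\tau$.

*Summation.* Divide $v$ by the mean of $v'$ over a period, and call the result $v_\tau$. The function $v_\tau(y)-y$ is periodic. It is bounded and Lipschitz in $\tau$, uniformly in $y$ and in small $\delta$. Since $\tau_k$ is monotone, changing the corrector from step to step has bounded total cost. Summing the increments $v_{\tau_j}(Y_{j+1})-v_{\tau_j}(Y_j)$ therefore gives
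$$Y_k-Y_0\ge c\delta^3k-C+M_k,$$
where $M$ is a martingale with $M_0=0$ and increments bounded by $C\delta$.

Put $\theta=c\delta/C^2$. By Hoeffding's lemma, $\exp\{-\theta(M_k+c\delta^3k/2)\}$ is a supermartingale. The maximal inequality shows that, with probability at least $1-e^{-cR/(2C^2)}$,
$$M_k\ge-c\delta^3k/2-R/(2\delta)\qquad\text{for all }k\le N.$$
For small $h$ we have $C\le R/(2\delta)$. Multiplying by $\ell$ proves the lemma. ∎

### A.2 Selecting the scales

For $j\ge0$, let $h_j=2^{-j}$, and let $n_j$ be the first index with $\alpha_n\le h_j$. *Level $j$* consists of the $N_j=n_{j+1}-n_j$ steps with $h_j/2<\alpha_n\le h_j$. We write $\ell_j,\delta_j,\Lambda_j,\varphi_j$ for the quantities of Section A.1 at $h=h_j$.

Put $\bar N_j=h_j^{-q+1/(2r)}$. Call level $j$ *active* if $N_j\ge\bar N_j$ and $N_j\ge N_i$ for all $i<j$. For active $j$, let $j^-$ and $j^+$ be the preceding and following active levels.

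An inactive level $i$ either has $N_i<\bar N_i$ or has fewer steps than an earlier level. Since $\bar N_i$ increases, induction gives
$$N_i\le\max\{N_j,\bar N_i\},\qquad j\le i<j^+.\tag{6}$$
Similarly $N_i\le\bar N_i$ before the first active level. Since $\sum_i\bar N_ih_i^q<\infty$, we obtain, for active $j$,
$$\sum_{n<n_{j^+}}\alpha_n^q\le C+2S_j,\qquad S_j:=\sum_{i\le j,\ i\text{ active}}N_ih_i^q.\tag{7}$$
These estimates would make $\sum_n\alpha_n^q$ finite if there were only finitely many active levels. Thus there are infinitely many, and $S_j\to\infty$.

For active $j$, define
$$R_j=(\log N_j)^2,\qquad w_j=R_j\Lambda_j,\qquad D_j=c_0N_jh_j\delta_j^2 .$$
Both $R_j$ and $w_j$ are nondecreasing along active levels, and $R_j\ge(j\log2)^2$. From $N_j\ge\bar N_j$ we get $\ell_j/h_j^q\le N_j^{\beta}$, where $\beta=(q-1/r)/(q-1/(2r))<1$. Consequently,
$$\frac{R_j\ell_j}{N_jh_j^q}\to0,\qquad\frac{w_j}{D_j}=\frac{\delta_jR_j\ell_j}{c_0N_jh_j^q}\to0 .\tag{8}$$

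We also have, for all large active $j$,
$$\Lambda_j\le2\Lambda_{j^-}.\tag{9}$$
Indeed, $\Lambda_j=1$ when $r=2$. For the power laws of Theorem 3, $N_j\sim c2^{j/\vartheta}$ with $1/\vartheta\ge q$. Every large level is then active, so $j^-=j-1$.

### A.3 The objective

Fix a large active level $j_0$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. A *transition* from $g_0$ to $g_1$ on an interval is the function $(1-\chi)g_0+\chi g_1$, with $\chi$ rescaled to that interval.

On $[0,1]$, let $f'$ be a transition from $0$ to $-\delta_{j_0}$. Follow this by an interval $[z_{j_0}-w_{j_0},z_{j_0}+w_{j_0}]$ on which $f'=-\delta_{j_0}$. Then, for each active $j>j_0$ in turn, append five intervals, on which $f'$ is:

1. a transition from $-\delta_{j^-}$ to $-\delta_j$, of length $\ell_{j^-}$;
2. a transition from $-\delta_j$ to $\varphi_j$, of length $\ell_j$;
3. equal to $\varphi_j$, for length $D_j$ (the *ratchet*);
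4. a transition from $\varphi_j$ to $-\delta_j$, of length $\ell_j$;
5. equal to $-\delta_j$, on an interval $[z_j-w_j,z_j+w_j]$ (the *ramp*).

Extend $f$ to an even smooth function on $\mathbb R$. Since $-\delta_{j^-}\le-\delta_j\le\varphi_j$,
$$f'\le\varphi_j\quad\text{on }K_j:=[z_{j^-}-w_{j^-},\,z_j+w_j].\tag{10}$$

*Smoothness.* For $k\ge1$, on pieces 2–5 we have
$$|f^{(k)}|\le C_k\delta_j\ell_j^{1-k}=C_kh_j^{1-k/r}.\tag{11}$$
On piece 1 the same bound holds with $j^-$ in place of $j$. Hence $f',\dots,f^{(r)}$ are bounded independently of $j_0$. For large $j_0$, the maps $x\mapsto x-\alpha_nf'(x)$ are therefore nondecreasing for all $n\ge n_{j_0}$.

*Growth.* Across ratchet $j$, the objective rises by
$$\eta\delta_j^2D_j+O(h_j)=\eta c_0N_jh_j^q+O(h_j).$$
Within that ratchet it never falls by more than $2h_j$. Ramp $j$ and the transitions of length $\ell_j$ have total variation $O(R_j\ell_j)$. By (8), for all large active $j$,
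$$\inf_{x\ge z_j}f(x)\ge\tfrac12\eta c_0S_j .\tag{12}$$
Thus $f$ is coercive. Add a constant so that $f\ge0$.

### A.4 Escape

Take $j_0$ large, and let $j>j_0$ be active. Suppose that $X_{n_j}\ge z_{j^-}$. We claim that, with conditional probability at least $1-e^{-c_0R_{j^-}/2}-e^{-R_j}$,
$$X_n\ge z_{j^-}-w_{j^-}\quad(n_j\le n\le n_{j+1}),\qquad X_n\ge z_j\quad(n_{j+1}\le n\le n_{j^+}).\tag{13}$$

*Crossing the ratchet.* During level $j$, run the chain $\widetilde X$ of Lemma 8 from $z_{j^-}$, with the same stepsizes and noise as $X$. Apply the lemma with $R=w_{j^-}/\Lambda_j$, which is at least $R_{j^-}/2$ by (9).

On the resulting event, $\widetilde X$ never leaves $K_j$ on the left. Its final position is at least $z_{j^-}+2D_j-w_j$. The right endpoint of $K_j$ is at most $z_{j^-}+D_j+6w_j$. By (8), $\widetilde X$ therefore leaves $K_j$ on the right by time $n_{j+1}$.

If $X_n\ge\widetilde X_n$ and $\widetilde X_n\in K_j$, then monotonicity and (10) give
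$$X_{n+1}\ge\widetilde X_n-\alpha_nf'(\widetilde X_n)+\alpha_n\varepsilon_{n+1}\ge\widetilde X_{n+1}.$$
So $X\ge\widetilde X$ up to and including the exit time. In particular, $X$ passes $z_j+w_j$ during level $j$.

*No return.* Suppose that $X$ subsequently falls below $z_j$ by time $n_{j^+}$. Its increments are smaller than $w_j/2$. Hence there is $n\in[n_j,n_{j^+})$ such that $X_n\in[z_j+w_j/2,z_j+w_j]$ and the next exit from $[z_j,z_j+w_j]$ is on the left.

Fix $n$, and put $\theta=2\delta_j/(B^2\alpha_n)$. Until that exit, the increments are $\alpha_k(\delta_j+\varepsilon_{k+1})$ with $\alpha_k\le\alpha_n$. Hoeffding's lemma shows that $e^{-\theta X_k}$, stopped at the exit, is a supermartingale. The event for this $n$ thus has probability at most
$$e^{-\theta w_j/2}=\exp\Big\{-\frac{R_j\ell_j}{B^2\alpha_n}\Big\}\le\exp\Big\{-\frac{R_j}{B^2\sqrt{\alpha_n}}\Big\}.$$
By (6), the sum over $n$ is at most
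$$\sum_{i\ge j}N_j2^{5i}\exp\{-R_j2^{i/2}/B^2\}.$$
Since $N_j\le e^{R_j}$, this is at most $e^{-R_j}$ for large $j_0$. This proves the claim.

**Proof of Theorem 2.** Since $R_j\ge(j\log2)^2$, we can choose $j_0$ so that the failure probabilities in (13) sum to less than $\zeta$. The gradient and the noise are bounded. A sufficiently large $X_0$ therefore ensures that $X\ge z_{j_0}$ at the start of level $j_0^+$.

By induction, (13) holds for every active $j>j_0$ with probability at least $1-\zeta$. On this event $X_n\to\infty$. By (7) and (12),
$$f(X_{n_{j+1}})\ge c\sum_{k<n_{j+1}}\alpha_k^q$$
for all large active $j$. ∎

**Proof of Theorem 3(a) and (c).** Every large level is active, and $N_j\asymp2^{j/\vartheta}$. Hence $N_jh_j^q\ge c$ and $S_{j-2}\ge cS_j$ for large $j$. By (13), $X_n\ge z_{j-2}$ throughout level $j$. Now (7) and (12) give (c).

Also $z_j\ge D_j=c_0N_jh_j^q/\delta_j^2\ge c/h_j$. The pieces appended at level $j$ lie beyond $z_{j-1}$, and (11) gives $|f'''|\le Ch_j^{-1/2}$ there. This proves (a). ∎

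For part (b), note that $z_j\le C2^{j/\vartheta}$ and $S_j\ge cj$ for large $j$. Thus (12) implies
$$f(x)\ge c\log(1+|x|)-C.\tag{14}$$

## Appendix B. Stability of the associated SDE

The following lemma, together with (14), proves Theorem 3(b).

**Lemma 9 (Exponential moments of the SDE).** *Let $f\ge0$ be smooth, with $f'$ and $f''$ bounded, and suppose that $\int e^{-\beta f}dx<\infty$ for some $\beta>0$. If $\alpha_n\to0$ and $t_n\to\infty$, then $\sup_t\mathbb Ee^{\gamma f(Z_t)}<\infty$ for every $\gamma>0$.*

*Proof.* Let $\mu$ be the probability measure proportional to $e^{-\beta f}dx$. Put $p_n=(1/\alpha_n-\beta)/\gamma$, and choose $m\ge1$ with $p_m\ge2$. For $n\ge m$, define
$$\|u\|_{(n)}=\|ue^{-\gamma f}\|_{L^{p_n}(\mu)} .$$
These norms are nondecreasing in $n$, because $p_n$ is. Each is a constant multiple of the $L^{p_n}$ norm for the measure $e^{-f/\alpha_n}dx$. That measure is invariant for (2) on $[t_n,t_{n+1}]$. Jensen's inequality therefore gives
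$$\|P_{t_n,t}u\|_{(n)}\le\|u\|_{(n)}\le\|u\|_{(n+1)},\qquad t_n\le t\le t_{n+1}.$$

Fix $t\ge t_m$ and let $u=P_{t_m,t}e^{\gamma f}$. Iterating the last display, and using $\|e^{\gamma f}\|_{(n)}=1$, gives $\|u\|_{(m)}\le1$. Hence $\int u^2e^{-(2\gamma+\beta)f}dx\le C$.

The drift is bounded, so Girsanov's theorem and Cauchy–Schwarz give $\mathbb Eu(Z_{t_m})\le C\{\mathbb Eu(\xi)^2\}^{1/2}$ for a fixed nondegenerate Gaussian variable $\xi$. Since $f$ grows at most linearly, the density of $\xi$ is at most $Ce^{-(2\gamma+\beta)f}$. Thus $\mathbb Ee^{\gamma f(Z_t)}\le C$ for all $t\ge t_m$. On $[0,t_m]$, the bound follows from the bounded drift and the linear growth of $f$. ∎

## Appendix C. Proof of the Cubic Forcing Theorem

The proof has four parts. We estimate the resolvent of the rescaled SDE, deduce an occupation bound for the iterates, control the rise on one long window, and sum over windows.

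We may assume that $f\in C^\infty$. Indeed, mollification preserves $L$. With the noise held fixed, the iterates for the mollified objectives converge pathwise, and Fatou's lemma passes the bounds to the limit.

### C.1 A resolvent estimate

Let $F$ be smooth with $L$-Lipschitz gradient. Put $\mathcal A=\Delta-\nabla F\cdot\nabla$ and $\pi(dy)=e^{-F(y)}dy$. We write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. The measure $\pi$ need not be finite.

We use the following standard facts (Bakry, Gentil and Ledoux, 2014, Chapter 3). The operator $\mathcal A$ on $C_c^\infty$ is essentially self-adjoint in $L^2(\pi)$. Its closure is nonpositive and has a positivity-preserving resolvent. In particular, its domain contains every $w\in L^2(\pi)$ for which the distribution $\mathcal Aw$ lies in $L^2(\pi)$.

For $w\in C_c^\infty$, integration by parts gives Bochner's identity
$$\|\mathcal Aw\|_\pi^2=\|\nabla^2w\|_\pi^2+\int\nabla w^\top\nabla^2F\,\nabla w\,d\pi .$$
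By closure, throughout the domain,
$$\|\nabla w\|_\pi^2=-\langle w,\mathcal Aw\rangle_\pi,\qquad\|\nabla^2w\|_\pi^2\le\|\mathcal Aw\|_\pi^2+L\|\nabla w\|_\pi^2 .\tag{15}$$

**Lemma 10 (Resolvent derivatives).** *Let $0<\lambda\le1$ and $0\le g\in C_c^\infty$. Then $u=(\lambda-\mathcal A)^{-1}g$ is smooth and nonnegative, and $\|u\|_\pi\le\|g\|_\pi/\lambda$. Moreover, $u=u_1+u_2$ with $u_1,u_2$ smooth and*
$$\|\nabla^2u_1\|_\pi\le C\|g\|_\pi,\qquad\|\nabla u\|_\pi+\|\nabla^2u\|_\pi+\|\nabla^3u_2\|_\pi\le C\lambda^{-1/2}\|g\|_\pi .$$
*The constant depends only on $d$ and $L$.*

*Proof.* Smoothness follows from elliptic regularity. Positivity and the bound on $\|u\|_\pi$ follow from the facts above. Next,
$$\|\nabla u\|_\pi^2\le\langle u,g\rangle_\pi\le\|g\|_\pi^2/\lambda,\qquad\|\mathcal Au\|_\pi\le2\|g\|_\pi.$$
Then (15) bounds $\nabla^2u$. Take $u_1=(1-\mathcal A)^{-1}g$, to which these estimates apply with $\lambda=1$.

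The difference $u_2=u-u_1$ satisfies $\mathcal Au_2=u_2-(1-\lambda)u$. Differentiating,
$$\mathcal A\partial_iu_2=\partial_iu_2-(1-\lambda)\partial_iu+\nabla\partial_iF\cdot\nabla u_2 .$$
Both $\partial_iu_2$ and the right side have norm at most $C\lambda^{-1/2}\|g\|_\pi$. Thus $\partial_iu_2$ is in the domain, and (15) bounds its Hessian. ∎

### C.2 An occupation estimate

For small $h$, put $H=h^{-1/4}$ and $\mathcal G=\{y:\|\nabla F(y)\|\le H\}$.

**Lemma 11 (Exponential occupation bound).** *Let $a_k\in[h/2,h]$ be deterministic. Let $(Y_k)_{k\le N}$ be adapted, with deterministic initial value $y_0$ and increments $\Delta_k=Y_{k+1}-Y_k$. Suppose that, on $\{Y_k\in\mathcal G\}$,*
$$\begin{gathered}\|\Delta_k\|\le1/H,\qquad\mathbb E_k\|\Delta_k\|^{d+4}\le C_0h^{(d+4)/2},\\ \|\mathbb E_k\Delta_k+a_k\nabla F(Y_k)\|+\|\mathbb E_k\Delta_k\Delta_k^\top-2a_kI\|\le C_0h^{3/2}.\end{gathered}\tag{16}$$
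*Let $\tau=N\wedge\min\{k:Y_k\notin\mathcal G\}$. For all small $h$,*
$$\mathbb E\sum_{k<\tau}e^{\{F(Y_k)-F(y_0)\}/2}\le Ch^{-2-d/4}N^{d/2}e^{C_1Nh^2}.$$
*The constants and the threshold for $h$ depend only on $d$, $L$ and $C_0$.*

*Proof.* We smooth the discounted occupation measure and test it against its own resolvent. The approximation error is then a small multiple of the quantity being estimated.

We may assume $y_0\in\mathcal G$, since otherwise the sum is empty. Let $K\ge1$ be a constant to be fixed below. Until it is fixed, no constant $C$ depends on it. Set
$$\ell=K\sqrt h,\qquad\lambda=K^4h,$$
and take $h$ small enough that $\ell\le1/H$ and $\lambda\le1$. We will use
$$|F(y+z)-F(y)|\le C\qquad\text{for }y\in\mathcal G,\ \|z\|\le4/H.\tag{17}$$

*The occupation measure.* Let $\phi$ be a fixed smooth even probability density supported in the unit ball, rescaled to radius $\ell$. Put $\omega_0=1$ and $\omega_{k+1}=\omega_k/(1+\lambda a_k)$. Define
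$$\nu(\cdot)=\mathbb E\sum_{k<\tau}a_k\omega_{k+1}\mathbf 1\{Y_k\in\cdot\},\qquad\rho=\nu*\phi,\qquad g=e^F\rho,\qquad Q=\|g\|_\pi .$$
The measure $\nu$ is supported in $\mathcal G$, within distance $N$ of $y_0$. Hence $g\in C_c^\infty$, and
$$Q^2=\int e^F\rho^2\,dy=\int g*\phi\,d\nu<\infty .$$
Let $u=u_1+u_2$ be given by Lemma 10, and put $U=u*\phi\ge0$. Define the error function
$$\mathcal E=\ell\|\nabla u\|+\sqrt h\,\|\nabla^2u\|+K^{-1}\|\nabla^2u_1\|+\sqrt h\,\|\nabla^3u_2\|.$$
Since $\ell\lambda^{-1/2}=1/K$, Lemma 10 gives $\|\mathcal E\|_\pi\le CQ/K$.

*One step.* For $j=2,3$, let
$$\Psi_j(z)=\ell^{-d}(1+\|z\|/\ell)^{-d-1}\mathbf 1\{\|z\|\le j/H\}.$$
Then $\int\Psi_j\le C$, $\phi\le C\Psi_2$ and $\Psi_2\le C\Psi_3*\phi$. We claim that, when $Y_k=y\in\mathcal G$,
$$\mathbb E_kU(Y_{k+1})-U(y)\le a_k\{(\mathcal Au)*\phi\}(y)+Ca_k(\Psi_2*\mathcal E)(y).\tag{18}$$

By Taylor's formula and (16), the left side differs from $a_k\mathcal AU(y)$ by at most
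$$Ch^{3/2}\{\|\nabla U(y)\|+\|\nabla^2U(y)\|\}+\mathbb E_k\Big[\|\Delta_k\|^3\sup_{0\le s\le1}\|\nabla^3U(y+s\Delta_k)\|\Big].$$
The first term is bounded by the error in (18). So is $a_k|\mathcal AU-(\mathcal Au)*\phi|$, because the Lipschitz condition gives $|\mathcal AU-(\mathcal Au)*\phi|\le L\ell\,\|\nabla u\|*\phi$.

For the third derivative, move one derivative from $u_1$ onto $\phi$. With $W=\ell^{-1}\|\nabla^2u_1\|+\|\nabla^3u_2\|$, this gives
$$\|\nabla^3U(y+s\Delta_k)\|\le C\ell^{-d}\int_{\|z\|\le\ell+\|\Delta_k\|}W(y-z)\,dz\le C\Big(2+\frac{\|\Delta_k\|}{\ell}\Big)^{d+1}(\Psi_2*W)(y).$$
The second inequality uses $\ell+\|\Delta_k\|\le2/H$. By (16) and $\ell\ge\sqrt h$,
$$\mathbb E_k\big[\|\Delta_k\|^3(2+\|\Delta_k\|/\ell)^{d+1}\big]\le Ch^{3/2}.$$
Since $\sqrt h\,W\le\mathcal E$, this proves (18).

*Absorbing the error.* Sum the increments of $\omega_kU(Y_k)$ up to $\tau$ and take expectations. Using (18), $\mathcal Au-\lambda u=-g$ and $U\ge0$, we obtain
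$$Q^2\le U(y_0)+C\int\Psi_2*\mathcal E\,d\nu .$$
By (17), $|F(y-z)-F(y)|\le C$ whenever $\rho(y)\Psi_3(z)\ne0$. Cauchy–Schwarz therefore gives
$$\int\Psi_2*\mathcal E\,d\nu\le C\int\Psi_3(z)\int\mathcal E(y-z)\rho(y)\,dy\,dz\le C\|\mathcal E\|_\pi Q\le CQ^2/K .$$
Now fix $K$ large enough that these two displays imply $Q^2\le2U(y_0)$.

Cauchy–Schwarz, (17) and Lemma 10 also give $U(y_0)\le C\ell^{-d/2}e^{F(y_0)/2}Q/\lambda$. Thus
$$Q\le Ch^{-1-d/4}e^{F(y_0)/2}.$$

Finally, the support of $\rho$ has volume at most $CN^d$. Hence
$$\int e^{F/2}d\nu\le C\int e^{F/2}\rho\,dy\le CN^{d/2}Q .$$
The lemma follows because $a_k\omega_{k+1}\ge\frac h2e^{-K^4Nh^2}$. ∎

### C.3 One long window

**Proposition 12 (Window estimate).** *Under Assumption 1, fix $p\ge1$. There is $h_*>0$ with the following property. If $h\le h_*$, $N\le2h^{-9/4}$, and $h(1-\sqrt h)\le\alpha_k\le h$ for $m\le k<m+N$, then*
$$\|\mathcal R_{m,m+N}\|_p\le Ch^{3/4}.$$

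*Proof.* Lemma 11 controls the rise while the gradient is small. We show that each visit to a large gradient more than cancels this rise.

Relabel so that $m=0$. Put $F(y)=f(\sqrt h\,y)/h$ and $Y_k=X_k/\sqrt h$. Then $\nabla F$ is $L$-Lipschitz, and
$$Y_l-Y_k=-\sum_{j=k}^{l-1}\alpha_j\nabla F(Y_j)+M_{k,l},\qquad M_{k,l}=h^{-1/2}\sum_{j=k}^{l-1}\alpha_j\varepsilon_{j+1}.$$
Call an event *negligible* if its probability is $O(h^s)$ for every $s>0$.

*Noise control.* Burkholder's inequality gives $\|M_{k,l}\|_s^2\le C_s(t_l-t_k)$ for every $s\ge2$. By Markov's inequality and a union bound, outside a negligible event,
$$\|M_{k,l}\|^2\le H(t_l-t_k)\qquad\text{for all }0\le k<l\le N.\tag{19}$$
Taking $l=k+1$ shows that then $\|\varepsilon_{k+1}\|^2\le2H$. By (3), a single step raises $F$ by at most $H$.

*Small gradients.* Consider the recursion with each $\varepsilon_j$ replaced by $\varepsilon_j\mathbf 1\{\|\varepsilon_j\|^2\le2H\}$. It agrees with $Y$ on the event (19). It also satisfies (16) with $a_k=\alpha_k$, for the following reasons:

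- On $\mathcal G$, its increments are at most $hH+\sqrt{2hH}\le1/H$.
- The moment bound follows from $hH\le\sqrt h$ and Assumption 1.
- Truncation changes the first two conditional noise moments by $O(h^s)$ for every $s$.
- Both $|\alpha_k^2/h-\alpha_k|$ and $\alpha_k^2H^2$ are at most $h^{3/2}$.

Apply Lemma 11 to this recursion from each time $k$, conditionally on its state at that time. Since $Nh^2\le2H$, Markov's inequality shows that a rise exceeding $(4C_1+2)H$ before the stopping time has probability at most $e^{-H}$ times a fixed power of $1/h$. The union of these events over $k$ is negligible.

Let $\tau_k=N\wedge\min\{l\ge k:Y_l\notin\mathcal G\}$ and $C_2=4C_1+3$. Including the last step, we conclude that outside a negligible event both (19) and
$$F(Y_l)-F(Y_k)\le C_2H\qquad\text{for all }k\le l\le\tau_k\tag{20}$$
hold.

*Large gradients.* Assume (19). Suppose that $v=\nabla F(Y_k)$ has $\|v\|>H$, and let $l\le N$ satisfy $0\le t:=t_l-t_k\le1/(8L)$. By induction on $l$,
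$$\|Y_l-Y_k\|\le\tfrac54t\|v\|+\sqrt{Ht},\qquad\|\nabla F(Y_l)-v\|\le\tfrac14\|v\|.$$
Indeed, the second bound at earlier times implies the first at time $l$. The first implies the second because $\frac5{32}\|v\|+\sqrt{LH/8}\le\frac14\|v\|$ for small $h$.

Taylor's inequality now gives
$$\begin{aligned}F(Y_l)-F(Y_k)&\le-\tfrac34t\|v\|^2+\|v\|\sqrt{Ht}+\tfrac{25}{16}Lt^2\|v\|^2+LHt\\&\le-\tfrac14t\|v\|^2+2H.\end{aligned}\tag{21}$$
Here we used $\|v\|\sqrt{Ht}\le\frac14t\|v\|^2+H$ and $Lt\le1/8$.

*Combining the phases.* Start at any time $k$ and run until $\tau_k$. Then run for the largest number of steps whose total diffusion time is at most $1/(8L)$. Repeat this cycle until time $N$.

In a completed cycle, the second phase lasts at least $1/(16L)$. By (20) and (21), such a cycle changes $F$ by at most $(C_2+2)H-H^2/(64L)$, which is negative for small $h$. An incomplete cycle raises $F$ by at most $(C_2+2)H$. Thus, outside a negligible event,
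$$\mathcal R_{0,N}\le(C_2+2)hH=(C_2+2)h^{3/4}.$$

Finally, (3) gives $\|\mathcal R_{0,N}\|_{2p}\le CNh$. By Cauchy–Schwarz, the negligible event contributes $O(h^{3/4})$ to the $L^p$ norm. ∎

### C.4 Summing over windows

**Proof of Theorem 4.** We may assume $h_*\le1/4$. By (3), a step with $\alpha_k>h_*$ contributes at most $C\alpha_k\le Ch_*^{-2}\alpha_k^3$ to $\|\mathcal R_{m,n}\|_p$.

Divide the remaining steps into consecutive windows. A window whose first stepsize is $h$ ends as soon as one of the following occurs:

1. it contains $\lceil h^{-9/4}\rceil$ steps;
2. the next stepsize $h'$ is smaller than $h(1-\sqrt h)$;
3. iteration $n$ is reached.

By Proposition 12, each window contributes at most $Ch^{3/4}$.

In the first case, $h^{3/4}\le8\sum\alpha_k^3$, where the sum is over the window. In the second case, $h-h'>h^{3/2}$, so
$$h^{3/4}\le h^{-3/4}(h-h')\le4\{h^{1/4}-(h')^{1/4}\}.$$
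Since the stepsizes are nonincreasing, these terms sum to at most $4\alpha_m^{1/4}$. The third case occurs once and contributes at most $C\alpha_m^{3/4}$.

Subadditivity of $\mathcal R$ and Minkowski's inequality give (4). For a constant stepsize, the second case never occurs, which gives the sharper bound. ∎
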